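\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\DeclareMathOperator{\poly}{poly}

\title{Coding Sets with Asymmetric Information at the Huffman Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder must describe a set $S\subseteq[N]$ in one message, and only the decoder knows the prior $\mu$ on the items. The benchmark is the Huffman length $\sum_{i\in S}\lg 1/\mu(i)$: every set for which this length is at most a budget $m^*$ should be recovered with probability $1-\delta$. Andoni, Ghaderi, Hsu, Rubenstein and Weinstein gave a linear scheme with $O(m^*\lg\lg N)$ bits and $\poly(N)$ decoding time, for $\delta\ge1/\lg N$. They asked whether the overhead can be removed, and whether decoding can be sublinear in $N$.

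We answer both questions for every budget above a fixed power of $\lg(N/\delta)$. Our scheme is linear and uses at most $m^*$ bits, so it is \emph{$1$-competitive}. More precisely, it uses $m^*-K\lg K+O(K\lg\lg(N/\delta))$ bits, where $K=m^*/\lg N$. Even an encoder that knows $\mu$ needs $m^*-K\lg K-O(\lg N)$ bits. After preprocessing, the decoding time is within a polylogarithmic factor of the message length.

A second linear scheme handles the smaller budgets in $\poly(N)$ time. For $\delta\ge1/\lg N$ it is $O(\lg\lg(4/\delta))$-competitive, and it is $(1+o(1))$-competitive once $m^*\gg\lg N\cdot\lg(1/\delta)$. Both schemes reveal each item gradually from a random starting time, which spreads the decoder's uncertainty evenly over the message for any prior.
\end{abstract}

\section{Introduction}

We consider the problem of sending a set to a receiver who knows more about it than the sender can use. The encoder holds $S\subseteq[N]=\{1,\dots,N\}$ and sends a single message of fixed length. The decoder holds a distribution $\mu$ on $[N]$ that says which items are likely. If the encoder also had $\mu$, a Huffman code would describe item $i$ with about $\lg1/\mu(i)$ bits. We want the same length from an encoder that never sees $\mu$. We also want the encoder to be \emph{linear} over $\F_2$, so that the message can be maintained as items enter and leave $S$.

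Andoni, Ghaderi, Hsu, Rubenstein and Weinstein~\cite{AGHRW} introduced this problem, motivated by low-power devices that report their identities to a better-informed router. They showed that randomness is necessary, and that a random linear code essentially attains the Huffman length if the decoder may take exponential time. Their main theorem gives $\poly(N)$ decoding time with a message that is longer by a factor $O(\lg\lg N)$.

We show that efficient decoding does not require this factor. For messages of at least polylogarithmic length, it requires no loss against the Huffman length at all.

\subsection{Relation to Prior Literature}

Compression with a prior known only to the receiver was studied by Adler and Maggs~\cite{AM}, whose protocols are interactive. For one-way coding of sets, we know of no published improvement on the ratio in~\cite{AGHRW}. Cheng and Li~\cite{CL} study a related model. There the decoder knows $t$ disjoint subsets of $[N]$, and both parties know their sizes and a bound on the number of items of $S$ in each. Their efficient protocol is within a factor $O(\min\{t^2,(\lg\lg N)^2\})$ of optimal. Our encoder has no such profile of the prior.

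For the uniform prior the problem is linear set reconciliation. BCH syndromes recover $k$ items from about $k\lg N$ bits~\cite{DORS}. Klausen, Pagh and Walzer~\cite{KPW} use $(1+\varepsilon)\lg\binom Nk+O(k)$ bits for fixed $\varepsilon$. Liu, Xu, Yang and Zhou~\cite{LXYZ} reduce the redundancy to $O(k)+\lg(1/\delta)\lg^{O(1)}N$, which for that prior is smaller than ours. They also allow a set of suspect positions known only to the decoder, with public bounds on its size and on the number of items outside it. In these works the encoder divides the message according to statistics that it knows in advance. The difficulty in our problem is that it does not know them.

We build on several earlier ideas. Hassani and Urbanke~\cite{HU} make polar codes universal by shifting rows into a staircase and protecting each column with a Reed--Solomon code. Our starting times are a random form of their staircase, which is also related to spatial coupling~\cite{KRU}. The decoder of~\cite{LXYZ} recovers an array column by column, lets each row predict its next entry or abstain, and repairs a small residual at the end. Our main decoder has this form too. An algebraic sketch is also used to repair a hashing sketch in~\cite{BKW}. Our basic scheme resembles sequential decoding of tree codes, and the fragment-by-fragment recovery used in coded compressed sensing~\cite{ACN}. Our contribution is a way to combine these ideas so that each item pays only for its own weight under an arbitrary unknown prior.

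\subsection{Formal Problem Setup}

Logarithms $\lg$ are to base two, and $0\lg0=0$. We assume that $N=2^n$, padding the universe if needed, that $N$ exceeds a sufficiently large absolute constant, and that $0<\delta\le1/2$. The \emph{weight} and the \emph{capped weight} of an item are
\[
w(i)=\lg\frac1{\mu(i)},\qquad \bar w(i)=\min\{w(i),n\}.
\]
We write $w(S)$ and $\bar w(S)$ for their sums over $S$.

\begin{definition}[Huffman-asymmetric coding~\cite{AGHRW}]
A scheme of \emph{length} $m$ consists of maps $\Enc\colon2^{[N]}\to\{0,1\}^m$ and $\Dec_\mu\colon\{0,1\}^m\to2^{[N]}$ that share a random string, where $\Enc$ does not depend on $\mu$. It has \emph{budget} $m^*$ and \emph{error} $\delta$ if, for every $\mu$ and every $S$ with $w(S)\le m^*$,
\[
\Pr[\Dec_\mu(\Enc(S))=S]\ge1-\delta .
\]
It is \emph{$\alpha$-competitive} if $m\le\alpha m^*$. It is \emph{linear} if $\Enc(S)=C\one_S$ for a matrix $C$ over $\F_2$ determined by the random string.
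\end{definition}

Throughout, $K=m^*/n$. As in~\cite{AGHRW}, the shared string supplies fully random tables. We charge unit time for reading a table entry and for arithmetic on the values of $\mu$.

We use the following Chernoff bound. If $Z$ is a sum of independent variables with values in $[0,b]$, and $\E Z\le E$, then
\begin{equation}\label{eq:chernoff}
\Pr[Z\ge(1+\varepsilon)E]\le\exp\bigl(-\varepsilon^2E/(3b)\bigr)\qquad(0<\varepsilon\le1).
\end{equation}

\subsection{Our Results}

We begin with a basic scheme for short messages.

\begin{theorem}[Short messages; see Section~\ref{sec:basic}]\label{thm:basic}
Let $\delta\ge1/n$ and $n\le m^*\le n^{17}$, and put $\lambda=\lg(2K/\delta)$. There is a linear scheme with budget $m^*$, error $\delta$ and $\poly(N)$ encoding and decoding time that is $\alpha$-competitive for
\[
\alpha=\begin{cases}
1+O\bigl((\lambda/K)^{1/3}+n^{-1/3}\bigr)&\text{if }K\ge\lambda,\\
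O\bigl(\lg(2\lambda/K)\bigr)&\text{if }K<\lambda.
\end{cases}
\]
\end{theorem}

Our main result removes the overhead for longer messages. It also allows much smaller error and has a much faster decoder.

\begin{theorem}[Main; see Section~\ref{sec:main}]\label{thm:main}
Let $\ell=\lceil\lg(N/\delta)\rceil$ and $m\ge\ell^5$. There is a linear scheme of length at most $m$, whose encoder depends only on $N,m,\delta$, with the following properties.
\begin{enumerate}
\item For every prior $\mu$, each set $S$ that satisfies
\begin{equation}\label{eq:main}
\bar w(S)-|S|\lg|S|+15|S|\lg\ell\ \le\ m
\end{equation}
is recovered with probability at least $1-\delta$.
\item Inserting or deleting an item takes time $\poly(\ell)$. Decoding takes time $m\cdot\poly(\ell)$, after $\mu$ and the shared string have been preprocessed in time $N\cdot\poly(\ell)$.
\end{enumerate}
In particular, every budget $\ell^{16}\le m^*\le N\lg N$ is achieved with
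\begin{equation}\label{eq:length}
m\ =\ m^*-K\lg K+15K\lg\ell\ \le\ m^*,
\end{equation}
so the scheme is $1$-competitive.
\end{theorem}

For $m^*>N\lg N$ one can simply send $\one_S$. A length below $m^*$ is possible because a list of Huffman codewords also specifies an order on $S$. The term $-|S|\lg|S|$ in~\eqref{eq:main} is the saving from discarding that order. Section~\ref{sec:lower} shows that every scheme needs $m^*-K\lg K-n-1$ bits. Hence~\eqref{eq:length} has the optimal second-order term whenever $K$ grows faster than every power of $\ell$. Appendix~\ref{sec:entropy} shows that the scheme is also $1$-competitive against the entropy $kH(\mu)$ of $k$ independent samples.

Together the two theorems give a ratio that does not depend on $N$.

\begin{corollary}\label{cor:all}
For all $\delta\ge1/\lg N$ and $m^*\ge\lg N$ there is a linear scheme with $\poly(N)$ decoding time that is $O(\lg\lg(4/\delta))$-competitive. It is $(1+o(1))$-competitive as $N$ and $m^*/(\lg N\cdot\lg(1/\delta))$ tend to infinity.
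\end{corollary}

\begin{proof}
Here $\ell^{16}\le n^{17}$, so the ranges of the two theorems overlap. If $K<\lambda$, then $K<1+\lg K+\lg(1/\delta)$, which forces $\lambda=O(\lg(1/\delta))$. If $K/\lg(1/\delta)\to\infty$, then $\lambda/K\to0$.
\end{proof}

Budgets $m^*=O(\lg N)$ need no new scheme. At most $e2^{m^*}$ sets have weight at most $m^*$~\cite{AGHRW}, and this family is closed under taking subsets, so it can be listed in $\poly(N)$ time. The random linear code of length $\lceil m^*+\lg(e/\delta)\rceil$ is then already efficient. Thus the whole parameter range of the main theorem of~\cite{AGHRW} is covered.

\subsection{Technical Overview}

Give each item a random label, and suppose that the decoder learns the labels of $S$ one bit at a time. Roughly the first $w(i)$ bits of the label of $i$ are news to the decoder. After that, $\mu$ lets it identify $i$ and predict the remaining bits. Under a linear code, predictable bits cost nothing.

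If all labels are revealed in parallel, up to $m^*/j$ items can be unresolved at step $j$. An encoder that provides for this at every step spends $\sum_{j\le n}m^*/j=\Theta(m^*\lg\lg N)$ bits. This is essentially the loss in~\cite{AGHRW}, where each scale of weights has its own part of the message.

We instead divide the message into about $T$ equal \emph{rounds} and start each item in a random round. In a given round, an item is equally likely to be at any stage of its label, apart from boundary effects. The expected amount of news per round is therefore at most about $w(S)/T$, however $w(S)$ is divided among the items. The basic scheme has $O(\lg N)$ bits per round and finds the news by exhaustive search.

To beat the Huffman length, the relative fluctuation of a round must be as small as about $1/\lg N$. Such rounds are too large to search. The main scheme therefore places each item in a random \emph{lane}, and sends a Reed--Solomon syndrome of the lanes in each round. An item that has just started appears as an error and costs two symbols. While it remains unidentified, it is an erasure and costs one symbol per round. Once identified, it costs nothing. The round in which an item starts tells the decoder $\lg T$ bits about it for free. This gain pays for all the overheads when $T$ exceeds a fixed power of $\ell$.

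\subsection{Discussion and Open Problems}

The first open question of~\cite{AGHRW} has two forms: multiplicative overhead $O(\lg(1/\delta))$, and additive overhead $O(\lg(1/\delta))$. Corollary~\ref{cor:all} gives more than the first form asks. Theorem~\ref{thm:main} settles the second for $m^*\ge\ell^{16}$. In that range it also answers their question about $\poly(m,\lg N)$ decoding time after preprocessing. We have not optimized the exponent $16$. The following questions remain open.

\begin{itemize}
\item Is additive overhead $O(\lg(1/\delta))$ possible in polynomial time when $\lg N\ll m^*<\ell^{16}$? We do not prove this.
\item Can the term $15|S|\lg\ell$ in~\eqref{eq:main} be replaced by $O(|S|)$, as it can for the uniform prior~\cite{LXYZ}?
\item Our guarantees hold for each fixed $S$. Can an efficient $O(1)$-competitive scheme, with high probability, decode all sets within the budget of a given prior simultaneously?
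\end{itemize}

\section{A Basic Scheme: Staggered Labels}\label{sec:basic}

This section proves Theorem~\ref{thm:basic}. Let $A$ be a sufficiently large absolute constant, and set
\[
\varepsilon=\min\Bigl\{1,\max\bigl\{(\lambda/K)^{1/3},n^{-1/3}\bigr\}\Bigr\},\quad
T=\Bigl\lceil\frac{(1+\varepsilon)(m^*+1)}{n}\Bigr\rceil,\quad
p=\Bigl\lfloor\frac{\varepsilon^2n}{A\lambda}\Bigr\rfloor,\quad d=4n.
\]
Since $2\le\lambda=O(\lg n)$, we have $p=\Omega(n^{1/3}/\lg n)$. So $p$ exceeds any fixed multiple of $\lg n$. Define cut points by $p_0=0$ and
\[
p_j=\begin{cases}
\min\{d,\ p_{j-1}+p\}&\text{if }K\ge\lambda,\\
\min\{d,\ p_{j-1}+p+\lfloor p_{j-1}/K\rfloor\}&\text{if }K<\lambda.
\end{cases}
\]
Let $J$ be the first index with $p_J=d$. Put $R=n$ if $K\ge\lambda$, and $R=2n$ otherwise. The message has $T'=T+J-1$ rounds, each of $R'=R+\lceil\lg(8eT'/\delta)\rceil$ bits.

\paragraph{Length.}
If $K\ge\lambda$, then $J=\lceil d/p\rceil=O(A\lambda/\varepsilon^2)=O(A\varepsilon K)$. Hence $T'=K(1+O(\varepsilon))$ and $R'=n+O(\lg n)$, which gives $T'R'=m^*(1+O(\varepsilon))$.

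If $K<\lambda$, then $\varepsilon=1$, and $p_j\ge(1+1/K)p_{j-1}+p-1$ for $1\le j<J$. As $(1+1/K)^K\ge2$, it follows that $d>(p-1)K(2^{(J-1)/K}-1)$. Therefore $J\le1+K\lg(1+8A\lambda/K)$, which gives $T'R'=O(m^*\lg(2\lambda/K))$.

These are the claimed lengths. In both cases $T'=O(A(K+\lambda))$, with an implied constant independent of $A$.

\paragraph{Encoder.}
The shared string specifies the following independent uniform objects:
\begin{itemize}
\item a label $x_i\in\{0,1\}^d$ for each item $i$;
\item a function $g\colon\{0,1\}^{p}\to[T]$;
\item a vector $G_t(u)\in\F_2^{R'}$ for each round $t$ and each binary string $u$ of length at most $d$.
\end{itemize}
Write $x_i^j$ for the first $p_j$ bits of $x_i$. A string of length $p_1=p$ is a \emph{tag}. Item $i$ is \emph{active} in the $J$ consecutive rounds that begin with $\tau_i=g(x_i^1)$. For each $t\in[T']$ the encoder sends
\[
y_t=\sum_{i\in S\text{ active in round }t}G_t\bigl(x_i^{\,t-\tau_i+1}\bigr).
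\]
This is linear in $\one_S$. Let $U_t$ be the set of prefixes that occur in this sum, and let $U_0=\emptyset$.

\paragraph{Decoder.}
Let $M(u)$ be the total $\mu$-mass of the items whose label begins with $u$. The decoder considers only strings of positive mass. A string $v$ of length $p_j$ is a \emph{child} of its prefix $u$ of length $p_{j-1}$. With $\eta=1/(2Jm^*)$, put
\[
Q(v)=(1-\eta)\frac{M(v)}{M(u)}+\eta\,2^{-(p_j-p_{j-1})}.
\]
The values of $Q$ on the children of any one string sum to at most $1$.

Given $U_{t-1}$, a \emph{candidate} for $U_t$ consists of one child of each $u\in U_{t-1}$ with $|u|<d$, together with any set of tags in $g^{-1}(t)$. Its \emph{cost} is the sum of $\lg1/Q(v)$ over its members. The decoder lists the candidates of cost at most $R$ and takes the first whose vectors $G_t(v)$ sum to $y_t$. It aborts if there is none. At the end it outputs the items whose full labels it has recovered.

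The list has at most $e2^R$ members, because
\[
\sum_{\text{candidates}}2^{-\text{cost}}\ \le\ \prod_{\text{tags }v}(1+Q(v))\ \le\ e .
\]
To generate it, make the choices one at a time, and discard a partial choice if its cheapest completion costs more than $R$. The cheapest completion takes the best child of each remaining $u$ and no further tags. Every retained partial choice leads to a member of the list. Since $2^R\le N^2$, decoding takes $\poly(N)$ time.

\medskip
Fix $\mu$ and $S$ with $w(S)\le m^*$. The AM--GM inequality gives $|S|\lg|S|\le w(S)$, so $|S|\le m^*$.

\begin{lemma}\label{lem:basic}
With probability at least $1-\delta/2$, all labels are distinct, the items of $S$ have distinct tags, and every $U_t$ has cost at most $R$.
\end{lemma}

\begin{proof}
Two labels coincide with probability at most $N^22^{-d}\le\delta/8$. Two items of $S$ share a tag with probability at most $(m^*)^22^{-p}\le\delta/8$.

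For $i\in S$ let $d_i=\lceil w(i)+\lg(8m^*/\delta)\rceil$. If $d_i\le d$, the other items that share the first $d_i$ bits of $x_i$ have expected mass at most $2^{-d_i}\le\mu(i)\delta/(8m^*)$. By Markov's inequality and a union bound, except with probability $\delta/8$,
\begin{equation}\label{eq:dominant}
M(x_i^j)\le2\mu(i)\qquad\text{whenever }i\in S\text{ and }p_j\ge d_i .
\end{equation}
Fix labels with these three properties. The times $\tau_i$, $i\in S$, are then independent and uniform in $[T]$.

Let $\gamma_{ij}=\lg1/Q(x_i^j)$ for $j\in[J]$, and $\gamma_{ij}=0$ for other $j$. The cost of $U_t$ is $\sum_{i\in S}\gamma_{i,t-\tau_i+1}$. We have $\lg(1/\eta)\le p/2$ and $-\lg(1-\eta)\le2\eta$. So the two terms of $Q$ give, for $j\in[J]$,
\begin{equation}\label{eq:costs}
\gamma_{ij}\le p_j-p_{j-1}+\frac p2,\qquad
\gamma_{ij}\le\lg\frac{M(x_i^{j-1})}{M(x_i^j)}+2\eta .
\end{equation}
The second bound telescopes, so $\sum_{i\in S}\sum_j\gamma_{ij}\le w(S)+2\eta J|S|\le m^*+1$.

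Consider the truncated cost $Z_t=\sum_{i\in S}\min\{\gamma_{i,t-\tau_i+1},2p\}$. Its mean is at most $(m^*+1)/T\le n/(1+\varepsilon)$. By~\eqref{eq:chernoff},
\[
\Pr[Z_t>n]\le\exp\bigl(-\varepsilon^2n/(12p)\bigr)\le e^{-A\lambda/12}.
\]
Now $T'=O(A2^\lambda)$ and $2^{-\lambda}\le\delta$. For $A$ large enough, it follows that $Z_t\le n$ for all $t$, except with probability $\delta/8$.

It remains to undo the truncation. If $K\ge\lambda$, the first bound in~\eqref{eq:costs} gives $\gamma_{ij}\le2p$, so the cost of $U_t$ equals $Z_t$. Suppose $K<\lambda$. When $p_{j-1}\ge d_i$, the second bound and~\eqref{eq:dominant} give $\gamma_{ij}\le1+2\eta\le2p$. When $p_{j-1}<d_i$, the first bound gives
\[
\gamma_{ij}\le\tfrac32p+d_i/K\le2p+w(i)/K .
\]
So the cost of $U_t$ is at most $Z_t+w(S)/K\le2n$.
\end{proof}

To finish the proof of Theorem~\ref{thm:basic}, fix labels and $g$ as in Lemma~\ref{lem:basic}. The list built from the true $U_{t-1}$ contains $U_t$ and does not depend on $G_t$. Each other member of the list matches $y_t$ with probability $2^{-R'}$. So the probability of a false match in any round is at most $T'e2^{R-R'}\le\delta/8$. If there is no false match, the decoder recovers every $U_t$ by induction and outputs $S$.\qed

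\section{Main Result: A $1$-competitive Coding Scheme}\label{sec:main}

This section proves Theorem~\ref{thm:main}. We may assume $m<N$, since otherwise the encoder can send $\one_S$. Set
\begin{gather*}
s=\lceil7\lg\ell\rceil,\qquad q=2^s,\qquad L=\lceil2\ell/s\rceil+1,\qquad r=\ell^3,\qquad r'=r+8\ell^2,\\
B=r's+3\ell(n+1),\qquad T=\lfloor m/B\rfloor-L .
\end{gather*}
Then $\ell^7\le q<2\ell^7$ and $L=o(\ell)$. Also $B=rs(1+O(1/\ell))$ and $(L+1)B=O(\ell^4)=O(m/\ell)$. Therefore
\begin{equation}\label{eq:capacity}
m\le srT\,\bigl(1+O(1/\ell)\bigr).
\end{equation}

\subsection{One round: two syndromes}

Each round uses two standard algebraic sketches.

\begin{lemma}[Reed--Solomon syndromes; see~\cite{Roth}]\label{lem:rs}
Let $H\in\F_q^{r'\times q}$ be a parity-check matrix of the Reed--Solomon code of length $q$ and distance $r'+1$. Let $z\in\F_q^q$, and let $\hat z\in(\F_q\cup\{\bot\})^q$ be a guess for $z$. Charge $0$ for each correct entry of $\hat z$, $1$ for each $\bot$, and $2$ for each wrong entry. If the total charge is at most $r'$, then $z$ can be computed from $Hz$ and $\hat z$ in time $\poly(q)$.
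\end{lemma}

To see this, find any $z_0$ with $Hz_0=Hz$. Then $z-z_0$ is a codeword, and the usual errors-and-erasures decoder recovers it from $\hat z-z_0$.

\begin{lemma}[BCH syndromes~\cite{DORS}; see also {\cite[Proposition 2.1]{LXYZ}}]\label{lem:bch}
There is a binary matrix $P$ with $3\ell(n+1)$ rows and $N$ columns such that every $D\subseteq[N]$ with $|D|\le3\ell$ can be computed from $P\one_D$ in time $\poly(\ell)$. Each column of $P$ can be computed in time $\poly(\ell)$.
\end{lemma}

\subsection{Description and Analysis of the Multi-lane Scheme}

The shared string gives each item $i\in[N]$ three values, all independent:
\begin{itemize}
\item a uniform \emph{lane} $c_i\in[q]$;
\item a uniform \emph{start} $\tau_i\in[T]$;
\item a \emph{word} $v_i=(v_i(0),\dots,v_i(L-1))\in\F_q^L$, uniform subject to $v_i(0)\ne0$.
\end{itemize}
Put $v_i(j)=0$ for all other integers $j$. A set $S$ determines an array
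\begin{equation}\label{eq:array}
z(c,t)=\sum_{i\in S:\ c_i=c}v_i(t-\tau_i)\qquad(c\in[q],\ t\in\mathbb Z),
\end{equation}
which vanishes unless $t\in[T+L-1]$. Let $S_t=\{i\in S:\tau_i=t\}$. The encoder is Algorithm~\ref{alg:enc}.

The decoder uses the prior only through one integer per item. Let $\bar\mu(i)=\max\{\mu(i),1/N\}=2^{-\bar w(i)}$, so that $\sum_i\bar\mu(i)\le2$. Define
\begin{equation}\label{eq:a}
a_i=\text{the least integer }a\ge1\text{ with }q^{a+1}T\bar\mu(i)\ge12\ell .
\end{equation}
This is the number of symbols of $v_i$ that the decoder waits for before it trusts $i$. Since $q^{L}\ge N^2$, we have $a_i\le L$.

Lane $c$ has an \emph{onset} at $\tau$ if $z(c,\tau)\ne0$ and $z(c,\tau-L)=\dots=z(c,\tau-1)=0$. Two onsets in one lane are more than $L$ apart. The \emph{guess} $\hat z(c,t)$ is computed from the columns before $t$ as follows.
\begin{itemize}
\item If lane $c$ has no onset in $[t-L+1,t-1]$, the guess is $0$.
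\item Otherwise let $t-j$ be that onset. Say that item $i$ \emph{fits} if $c_i=c$, $\tau_i=t-j$, $a_i\le j$, and the first $j$ symbols of $v_i$ are $z(c,t-j),\dots,z(c,t-1)$. If exactly one item $i$ fits, the guess is $v_i(j)$. If not, it is $\bot$.
\end{itemize}
The decoder is Algorithm~\ref{alg:dec}. It aborts if a syndrome decoder fails or exceeds its time bound.

\begin{algorithm}[ht]
\caption{$\Enc$ for the multi-lane scheme}\label{alg:enc}
\begin{algorithmic}[1]
\STATE For $t=1,\dots,T+L-1$, send $y_t=H\,z(\cdot,t)$, with $z$ as in~\eqref{eq:array}.
\STATE For $t=1,\dots,T$, send $y'_t=P\one_{S_t}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Dec_\mu$ for the multi-lane scheme}\label{alg:dec}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T+L-1$}
\STATE Compute the guess $\hat z(c,t)$ for every lane $c$.
\STATE Recover $z(\cdot,t)$ from $y_t$ and $\hat z(\cdot,t)$ by Lemma~\ref{lem:rs}.
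\ENDFOR
\FOR{$t=1,\dots,T$}
\STATE Let $\hat S_t=\emptyset$. For each lane $c$ with an onset at $t$, add to $\hat S_t$ the first item $i$, if any, with $c_i=c$, $\tau_i=t$ and $v_i=(z(c,t),\dots,z(c,t+L-1))$.
\STATE Recover a set $D_t$ from $y'_t+P\one_{\hat S_t}$ by Lemma~\ref{lem:bch}.
\ENDFOR
\RETURN $\bigcup_t(\hat S_t\mathbin{\triangle}D_t)$.
\end{algorithmic}
\end{algorithm}

The analysis rests on the following statement.

\begin{theorem}\label{thm:lanes}
If $\sum_{i\in S}(a_i+1)\le rT$, then Algorithm~\ref{alg:dec} returns $S$ with probability at least $1-\delta$.
\end{theorem}

We first deduce the main theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Length and time.} The message has at most $(T+L)B\le m$ bits. It is linear over $\F_2$ because $\F_q$ has characteristic two. An item affects $L$ of the $y_t$ and one of the $y'_t$, so an update takes time $\poly(\ell)$.

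In preprocessing, compute the $a_i$ and sort the at most $NL$ keys $(c_i,\tau_i,v_i(0),\dots,v_i(j-1))$, $a_i\le j\le L$, storing each with its item. Every item lookup in Algorithm~\ref{alg:dec} is then a binary search. There are at most $m$ rounds and $q=\poly(\ell)$ lanes, so decoding takes time $m\cdot\poly(\ell)$.

\emph{Recovery under~\eqref{eq:main}.} Let $k=|S|$ and $W=s\sum_{i\in S}(a_i+1)$. By Theorem~\ref{thm:lanes} it suffices to show $W\le srT$, and we may assume $k\ge1$. The AM--GM inequality gives $\bar w(S)\ge k\lg(k/2)$. So~\eqref{eq:main} implies $k\le m$, and~\eqref{eq:capacity} then gives $k/T\le2sr$. In particular $12\ell k/T\le q$.

If $a_i=1$, then $q^{a_i+1}=q^2$. If $a_i>1$, minimality in~\eqref{eq:a} gives $q^{a_i}T\bar\mu(i)<12\ell$. In both cases
\[
\bar\mu(i)\,q^{a_i+1}\le q^2\bar\mu(i)+12\ell q/T .
\]
Take logarithms, sum over $S$, and use concavity:
\[
W-\bar w(S)\le k\lg\Bigl(\frac{2q^2}{k}+\frac{12\ell q}{T}\Bigr)\le k\lg\frac{3q^2}{k}\le-k\lg k+k(14\lg\ell+4).
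\]
With~\eqref{eq:main} this yields $W+k(\lg\ell-4)\le m$. Also $W\le ks(L+1)\le3\ell k$. Hence, by~\eqref{eq:capacity},
\[
W\Bigl(1+\frac{\lg\ell-4}{3\ell}\Bigr)\le m\le srT\bigl(1+O(1/\ell)\bigr).
\]
Since $\ell\ge n$ is large, $W\le srT$.

\emph{The length~\eqref{eq:length}.} Let $\ell^{16}\le m^*\le Nn$, so that $\ell^{15}\le K\le N$. We claim that every $S$ with $\bar w(S)\le m^*$ and $|S|=k$ satisfies
\begin{equation}\label{eq:worst}
\bar w(S)-k\lg(k/\ell^{15})\ \le\ m^*-K\lg(K/\ell^{15})\ =\ K\lg(N\ell^{15}/K).
\end{equation}
For $k\ge K$ this holds because $x\lg(x/\ell^{15})$ increases for $x\ge\ell^{15}$. For $k\le K$, the bound $\bar w(S)\le kn$ shows that the left side is at most $k\lg(N\ell^{15}/k)$, and this increases in $k$ on $[0,N]$. The right side of~\eqref{eq:worst} is the value of $m$ in~\eqref{eq:length}, and it lies between $K\ge\ell^5$ and $m^*$. So every set of weight at most $m^*$ satisfies~\eqref{eq:main}.
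\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lanes}]
Fix $\mu$ and $S$. Since $a_i\ge1$, the hypothesis gives $|S|\le rT/2$.

For each round $t\in[T+L-1]$ we define a load and two kinds of bad lanes. They depend only on $\mu$, $S$ and the shared string, and not on the run of the decoder.
\begin{itemize}
\item The \emph{load} is $X_t=\sum_{i\in S}f_i(t-\tau_i)$, where $f_i(0)=2$, $f_i(j)=1$ for $1\le j<a_i$, and $f_i(j)=0$ otherwise.
\item Let $V_t=\{i\in S:t-3L<\tau_i<t+L\}$. A lane is \emph{crowded} if it contains at least two items of $V_t$.
\item A pair $(i,i')$ with $i\in S$ and $i'\in[N]\setminus\{i\}$ is \emph{confusable} if $c_i=c_{i'}$ and, for some $j$ with $a_{i'}\le j<L$, we have $\tau_i=\tau_{i'}=t-j$ and the two words agree in their first $j$ symbols. A lane is \emph{misleading} if it contains a confusable pair.
\end{itemize}
Let $\mathcal E$ be the event that all $N$ words are distinct and that, in every round $t$:
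\begin{enumerate}
\item[(i)] $X_t\le r+4\ell^2$;
\item[(ii)] at most $\ell$ lanes are crowded, and they contain at most $2\ell$ items of $V_t$ in total;
\item[(iii)] at most $\ell^2$ lanes are misleading.
\end{enumerate}

\paragraph{The event $\mathcal E$ is likely.}
Two words coincide with probability at most $\binom N2\cdot2q^{-L}\le\delta^2/q$.

For (i), the terms of $X_t$ are independent and lie in $[0,2]$, and
\[
\E X_t\le\frac1T\sum_{i\in S}\sum_jf_i(j)=\frac1T\sum_{i\in S}(a_i+1)\le r .
\]
By~\eqref{eq:chernoff} with $\varepsilon=4/\ell$, condition (i) fails in round $t$ with probability at most $e^{-8\ell/3}\le2^{-3\ell}$.

For (ii), fix starts for which (i) holds in all rounds. Each start adds $2$ to the load of its round, so at most $r$ items of $S$ start in any round. Thus $|V_t|\le Y:=4Lr$. Reveal the lanes of these items one at a time. Whatever has been revealed, the next item repeats an earlier lane with probability at most $Y/q$. The probability of at least $\ell$ repeats is therefore at most
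\[
\binom Y\ell\Bigl(\frac Yq\Bigr)^{\ell}\le\Bigl(\frac{eY^2}{q\ell}\Bigr)^{\ell}\le\Bigl(\frac{16eL^2}{\ell^2}\Bigr)^{\ell}\le2^{-3\ell}.
\]
A lane with $h\ge2$ items accounts for $h-1\ge h/2$ repeats. So fewer than $\ell$ repeats imply (ii).

For (iii), we use no conditioning. By~\eqref{eq:a}, a given pair $(i,i')$ is confusable in round $t$ with probability at most
\[
\sum_{j\ge a_{i'}}\frac1{qT^2}\cdot\frac1{(q-1)q^{j-1}}\le\frac{2}{q^{a_{i'}+1}T^2}\le\frac{\bar\mu(i')}{6\ell T}.
\]
These probabilities sum, over all pairs, to at most $2|S|/(6\ell T)\le\ell^2/6$. Every item has only one lane. So $\ell^2$ misleading lanes would give $\ell^2$ confusable pairs, no two of which share an item. For such disjoint pairs the events are independent. A union bound shows that (iii) fails in round $t$ with probability at most
\[
\frac{(\ell^2/6)^{\ell^2}}{(\ell^2)!}\le(e/6)^{\ell^2}\le2^{-3\ell}.
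\]
There are fewer than $N$ rounds. Hence $\Pr[\mathcal E]\ge1-\delta^2/q-3N2^{-3\ell}\ge1-\delta$. From now on assume that $\mathcal E$ holds.

\paragraph{The array is recovered.}
Fix $t$ and a lane $c$ that is not crowded in round $t$. Items outside $V_t$ contribute nothing to the columns in $I=[t-2L,t+L-1]$. So on $I$, lane $c$ is either zero or equal to $v_i(\cdot-\tau_i)$, where $i$ is its unique item in $V_t$. Recall that $v_i(0)\neq0$, and that every other nonzero symbol of $v_i$ follows $v_i(0)$ by fewer than $L$ positions. This gives the following property:
\begin{quote}
$(*)$ For $\tau\in[t-L+1,t]$, lane $c$ has an onset at $\tau$ if and only if it contains an item $i\in V_t$ with $\tau_i=\tau$.
\end{quote}

Suppose that the columns before $t$ have been recovered correctly, and that lane $c$ is neither crowded nor misleading. If it has no item of $V_t$, the guess is $0$ and is correct. Otherwise let $i$ be its item, and let $j=t-\tau_i$. By $(*)$ there are three cases.
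\begin{itemize}
\item If $j<0$ or $j\ge L$, the guess is $0$ and is correct.
\item If $j=0$, the guess is $0$ and is charged $2$.
\item If $1\le j<L$, the decoder finds the onset $\tau_i$. No item other than $i$ fits, since the lane is not misleading. Item $i$ fits exactly when $j\ge a_i$. So the guess is $\bot$ for $j<a_i$, and is correct for $j\ge a_i$.
\end{itemize}
In each case the charge is $f_i(j)$. Every crowded or misleading lane is charged at most $2$. The total charge is thus at most
\[
X_t+2\ell+2\ell^2\le r+8\ell^2=r',
\]
and Lemma~\ref{lem:rs} recovers column $t$. By induction the whole array is recovered, including the bad lanes.

\paragraph{The set is recovered.}
Fix $t\in[T]$. By $(*)$, a lane that is not crowded in round $t$ has an onset at $t$ exactly when it contains an item $i\in S_t$. In that case its $L$ symbols from column $t$ on form $v_i$. The words are distinct, so $\hat S_t$ and $S_t$ agree on this lane.

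The crowded lanes contain at most $2\ell$ items of $S_t$, and they contribute at most $\ell$ items to $\hat S_t$. Hence $|S_t\mathbin{\triangle}\hat S_t|\le3\ell$. Since $y'_t+P\one_{\hat S_t}=P\one_{S_t\triangle\hat S_t}$, Lemma~\ref{lem:bch} gives $D_t=S_t\mathbin{\triangle}\hat S_t$. The decoder returns $\bigcup_tS_t=S$.
\end{proof}

\section{Lower Bound for Arbitrary Schemes}\label{sec:lower}

The standard counting argument shows that~\eqref{eq:length} is optimal up to $O(K\lg\ell)$ bits.

\begin{claim}
Let $n\le m^*\le Nn$. Every scheme with budget $m^*$ and error at most $1/2$ has length $m\ge m^*-K\lg K-n-1$. This holds even if the scheme is nonlinear and the encoder knows $\mu$.
\end{claim}

\begin{proof}
Let $\mu$ be uniform and let $k=\lfloor K\rfloor$. Every $k$-element set has weight $kn\le m^*$. By averaging, there is a value of the random string for which at least half of these sets are decoded correctly. Those sets have distinct messages, so
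\[
m\ge\lg\binom Nk-1\ge kn-k\lg k-1\ge m^*-n-K\lg K-1.\qedhere
\]
\end{proof}

\appendix

\section{Connection to Entropy-asymmetric Coding}\label{sec:entropy}

A second benchmark in~\cite{AGHRW} is the entropy $kH(\mu)$, where $S$ is the set of values taken by $k$ independent samples from $\mu$. Their general reduction from that benchmark to the Huffman one loses some length. For our scheme, the saving in~\eqref{eq:length} absorbs the loss.

\begin{claim}
Let $m\ge2\ell^{16}$. For every $\mu$ and $k$ with $kH(\mu)\le m$, the scheme of Theorem~\ref{thm:main} with length at most $m$ recovers $S$ with probability at least $1-2\delta$.
\end{claim}

\begin{proof}
We may assume $m<N$. The capped weights of the $k$ samples are independent and lie in $[0,n]$. Their sum is at least $\bar w(S)$ and has mean at most $kH(\mu)\le m$. Put $m^*=m(1+1/n)$. By~\eqref{eq:chernoff},
\[
\Pr[\bar w(S)>m^*]\le\exp\bigl(-m/(3n^3)\bigr)\le\delta .
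\]
Here $2\ell^{15}\le K=m^*/n\le N$. So if $\bar w(S)\le m^*$, then~\eqref{eq:worst} bounds the left side of~\eqref{eq:main} by $m^*-K=m(1-1/n^2)\le m$. The decoder then fails with probability at most $\delta$.
\end{proof}

\end{document}
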